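# Interlocking Universes: The Cost of Dimension in Experiments on Geometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric graphs are the basic example for graph cluster randomization. In dimension $m$ their growth constant is $\kappa=2^m$, and the best available variance bound for the average treatment effect is about $\kappa d/n$, where $d$ is the neighborhood size and $n$ is the number of vertices. We ask how much of the factor $\kappa$ is necessary. We assume full neighborhood exposure and bounded responses, and that the vertices fill a large cube evenly at a scale well below the connection radius.

We construct a design and an unbiased estimator with variance $O(\sqrt\kappa\,d/n)$. The design places treatment and control around two interlocking skeletons of a random lattice, and the estimator uses weights of both signs. We also prove that an exponential cost in the dimension is unavoidable: every design and estimator has worst-case mean squared error $\Omega(\kappa^{0.23}d/n)$. For monotone estimators, including Horvitz–Thompson, Hájek and the difference in means, the error is $\Omega(\kappa^{0.598}d/n)$ under every design. No choice of clustering therefore makes these estimators optimal in high dimension. Finally, in fixed dimension and for increasingly large, dense graphs, cluster randomization becomes exactly minimax as the number of arms grows, and its efficiency is the optimal sphere-packing density.

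## 1. Introduction

An A/B test on a network compares two universes, one in which everybody is treated and one in which nobody is. A user provides evidence about a universe only when the user's whole neighborhood has been placed in it. Treated and control neighborhoods compete for space, and this competition limits what the test can learn.

Ugander, Karrer, Backstrom and Kleinberg [1] managed the competition by growing clusters around well-separated centers and randomizing the clusters. They proved that the Horvitz–Thompson estimator then has variance linear in the degree, provided that each hop after the first enlarges a ball by at most a factor $\kappa$. Their motivating graphs are those embedded with uniform density in $\mathbb R^m$, where $\kappa=2^m$.

**The dependence on dimension.** The variance bound of [1] is exponential in a power of $\kappa$. Ugander and Yin [2] made it polynomial by randomizing the clustering, and they reported that $\kappa$ is large in real social networks. The conflict graph design of Kandiros, Pipis, Daskalakis and Harshaw [3] has variance $O(\lambda/n)$, where $\lambda$ is the top eigenvalue of the two-hop graph. On geometric graphs this is about $\kappa d/n$.

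Improving on this looks hard. Choosing well-separated centers means packing balls, and the factor $2^m$ corresponds to the classical packing density $2^{-m}$. Beating that density exponentially is a long-standing problem in geometry. On the other side, we know of no lower bound showing that the error, in units of $d/n$, must grow with the dimension at all.

**Results for two universes.** We show that the error must grow exponentially, and that a well-designed experiment nevertheless does exponentially better than any sphere packing would allow. Section 2 gives the precise definitions.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $G$ be a geometric graph in a cube $[0,N]^m$, with connection radius $r$, mesh $\eta\le10^{-4}$ and $N\ge100mr$. Put $\kappa=2^m$. Assume full neighborhood exposure and responses in $[-1,1]$.*

*(a) There is a design with an unbiased linear estimator of the average treatment effect whose variance is at most $C\kappa^{1/2}d/n$.*

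*(b) Every design and estimator has worst-case mean squared error at least $c\kappa^{0.23}d/n$.*

*(c) Every design and monotone estimator has worst-case mean squared error at least $c\kappa^{0.598}d/n$.*

Part (a) assumes no smoothness or similarity among the responses of different vertices. It rests on the observation that treated observations must be far from control observations, but need not be far from each other. Two connected sets can each spread through all of space while staying apart. They are highly unrepresentative samples, and signed weights correct for this.

**Results for many universes.** A platform may run many mutually exclusive treatments at once. In that regime the packing intuition is exactly right. Theorem 5.1 shows that, in fixed dimension and in the limit of large dense graphs, the minimax error per arm with $K$ arms is asymptotic to

$$\frac{K}{\Delta_m}\cdot\frac dn\qquad(K\to\infty),$$

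where $\Delta_m$ is the optimal sphere-packing density. Cluster randomization attains this value.

**Summary.** We work in the exposure framework of Aronow and Samii [4]. The closest lower bounds are those of Kandiros, Harshaw and Sävje [5] and Karwa and Airoldi [6]. For our estimand, the first is the square root of the average two-hop degree, divided by $n$. The second identifies $d/n$ as the minimax rate when $\kappa$ is held fixed. Packing numbers also govern rates for spatial treatments in Faridani and Leung [7]. Signed weights are used by Cortez, Eichhorn and Yu [8], where they exploit a low-degree model for the responses. The analytic tools that we borrow are credited where they are used.

Section 2 sets up the model. Section 3 constructs the design and proves part (a). Section 4 proves parts (b) and (c). Section 5 treats many universes, and Section 6 lists what remains open.

## 2. Geometric graphs and network exposure

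Write $|\cdot|$ for the Euclidean norm, $B(z,R)$ for an open ball, and $\omega_m$ for the volume of the unit ball. We formalize uniform density by giving each vertex an equal share of nearby space.

**Definition 2.1 (Geometric graph).** Let $Q=[0,N]^m$ have integer volume $n$. A *geometric graph with radius $r$ and mesh $\eta$* has vertices $x_1,\dots,x_n\in Q$, adjacent when their distance is at most $r$. We require a partition of $Q$ into Borel cells $D_1,\dots,D_n$ of volume one, with every point of $D_i$ within distance $\eta r$ of $x_i$.

We assume throughout that $\eta\le10^{-4}$ and $N\ge100mr$. For example, the centers of the unit cubes of $Q$ qualify when $N$ is an integer and $r\ge5000\sqrt m$. At the smallest such radius the degrees are below $\kappa^{15}$, so the gaps in Theorem 1.1 are polynomial in the degree as well.

Let $d$ be the largest size of a closed neighborhood, and put

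$$v=\omega_mr^m,\qquad \rho=(1-\eta)r.$$

Comparing volumes of cells shows that a ball of radius $R>\eta r$ contains at most $\omega_m(R+\eta r)^m$ vertices. If the ball lies in $Q$, it contains at least $\omega_m(R-\eta r)^m$. In particular,

$$(1-\eta)^mv\le d\le(1+\eta)^mv.\tag{1}$$

**Exposure.** Vertex $i$ is *exposed* to arm $a$ if its whole closed neighborhood is assigned to $a$. Its response is then a fixed unknown number $y_i^a\in[-1,1]$. Otherwise its response is an arbitrary function of its neighborhood's assignment, with values in $[-1,1]$. Let $\bar y^a=\frac1n\sum_iy_i^a$. The average treatment effect is $\tau=\bar y^1-\bar y^0$.

**Proposition 2.2.** *Vertices exposed to different arms are more than $2\rho$ apart.*

*Proof.* Otherwise their midpoint lies in a cell whose vertex is within $\rho+\eta r=r$ of both. That vertex would have to receive both arms. ∎

**Experiments.** A design draws a random seed, which determines the assignment. An estimator is any measurable function of the seed and the observed responses. Both may depend on the graph and its embedding.

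An estimator is *monotone* if, for each seed, it is nondecreasing in the responses of vertices exposed to treatment and nonincreasing in the responses of vertices exposed to control. It may be biased or nonlinear. Horvitz–Thompson, Hájek and difference-in-means estimators are all monotone.

## 3. Randomization and estimation

### 3.1 Sampling with a periodic measure

We first estimate an integral using a randomly placed periodic pattern. Let $\mu$ be a real, locally finite, $\mathbb Z^m$-periodic signed measure with Fourier coefficients

$$c_k=\int_{[0,1)^m}e^{-2\pi i\langle k,x\rangle}\,\mu(dx),\qquad c_0=1.$$

Define

$$S(t)=\sum_{0<|k|\le t}|c_k|^2,\qquad M(\mu)=\sup_{t>0}\frac{S(t)}{\omega_mt^m}.$$

Fix $s_0,\varepsilon>0$. Independently draw $U$ uniformly from $[0,1)^m$, draw $O$ uniformly from the orthogonal group, and draw $s$ so that $\log(s/s_0)$ is uniform on $(0,\varepsilon/m)$. Put $\Phi(x)=sO(x+U)$.

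The Fourier calculation below goes back to Kendall [9]. The random dilation makes the bound uniform over integrands.

**Proposition 3.1.** *Let $f$ be a bounded, compactly supported Borel function, and let $X=s^m\int f(\Phi(x))\,\mu(dx)$. Then*

$$\mathbb EX=\int f,\qquad \operatorname{Var}X\le\frac{e^\varepsilon}{\varepsilon}\,s_0^m\,M(\mu)\int f^2.$$

*Proof.* Given $s$ and $O$, the variable $X$ is a bounded periodic function of $U$. Unfolding the integral shows that its $k$th Fourier coefficient is $\overline{c_k}\,\hat f(Ok/s)$, where $\hat f(\xi)=\int f(x)e^{-2\pi i\langle \xi,x\rangle}dx$. Its conditional mean is therefore $\hat f(0)=\int f$, and Parseval's identity gives

$$\operatorname{Var}X=\sum_{k\ne0}|c_k|^2\,\mathbb E|\hat f(Ok/s)|^2.$$

Put $s_1=s_0e^{\varepsilon/m}$. The vector $Ok/s$ has density $1/(\varepsilon\omega_m|\xi|^m)$ on the shell $|k|/s_1<|\xi|<|k|/s_0$. Hence

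$$\operatorname{Var}X\le\int|\hat f(\xi)|^2\,\frac{S(s_1|\xi|)}{\varepsilon\omega_m|\xi|^m}\,d\xi\le\frac{s_1^mM(\mu)}{\varepsilon}\int|\hat f|^2 .$$

Plancherel's identity completes the proof. ∎

### 3.2 Two interlocking skeletons

As a first attempt, observe treatment on $\mathbb Z^m$ and control on $\mathbb Z^m+(\frac12,\dots,\frac12)$. These sets are $\sqrt m/2$ apart, although each has one point per unit volume. But counting measure on $\mathbb Z^m$ has $c_k=1$ at the unit vectors, so $M\ge2m/\omega_m$, which is superexponential. We must cancel the low frequencies without losing much of the separation.

Set

$$\beta=0.049,\qquad J=\lfloor\beta m\rfloor .$$

Let $T^1$ be the set of points with at most $J$ non-integer coordinates, and let $T^0=T^1+(\frac12,\dots,\frac12)$. Given a point of each set, there are at least $m-2J$ coordinates in which the first is an integer and the second is a half-integer. Thus

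$$\operatorname{dist}(T^1,T^0)\ge\tfrac12\sqrt{0.902\,m}.\tag{2}$$

On $\mathbb R/\mathbb Z$, let $\nu_0$ be the unit mass at zero, and let $\nu_l=-e^{2\pi ilx}\,dx$ for integers $l\neq0$. Define

$$\mu^1=\sum_{l\in\mathbb Z^m:\ |l|^2\le J}\nu_{l_1}\otimes\cdots\otimes\nu_{l_m},$$

extended periodically. This is a truncated tensor expansion in the style of Smolyak's quadrature rules [10].

The measure $\mu^1$ is real, by the symmetry $l\mapsto-l$. It is carried by $T^1$, because each $l$ in the sum has at most $J$ nonzero entries. Let $\mu^0$ be its translate to $T^0$, and note that $M(\mu^0)=M(\mu^1)$.

The Fourier coefficients of $\mu^1$ are

$$c_k=\sum_{\substack{I\subseteq\operatorname{supp}k\\ \sum_{j\in I}k_j^2\le J}}(-1)^{|I|}.\tag{3}$$

So $c_0=1$. If $0<|k|^2\le J$, every subset of the support occurs, and $c_k=0$. The next proposition shows that this cancellation does not make the higher frequencies too large.

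**Proposition 3.2.** $M(\mu^1)\le12\sqrt m\,e^{0.325m}$.

*Proof.* Write $t^2=\gamma m$. Since $S(t)=0$ for $t^2<J+1$, we may assume $\gamma\ge\beta$.

For $k\ne0$, equation (3) says that $c_k$ is the coefficient of $\zeta^J$ in

$$\frac1{1-\zeta}\prod_{j\in\operatorname{supp}k}\bigl(1-\zeta^{k_j^2}\bigr).$$

This is a polynomial, so Cauchy's estimate applies on any circle $|\zeta|=u$. We use $u\in\{16,2,\frac14,\frac1{10}\}$. For these values $\max(1,u)/|1-u|\le2$, and so

$$|c_k|\le2u^{-\beta m}\prod_{j\in\operatorname{supp}k}\bigl(1+u^{k_j^2}\bigr).$$

For $0<q<1$ we have $\mathbf 1[|k|\le t]\le q^{|k|^2-\gamma m}$. Summing one coordinate at a time gives

$$S(t)\le4\bigl(q^{-\gamma}u^{-2\beta}\,\Theta\bigr)^m,\qquad \Theta=1+2\sum_{j\ge1}\bigl(1+u^{j^2}\bigr)^2q^{j^2}.$$

Stirling's formula gives

$$\omega_m\,m^{m/2}\ge\frac{(2\pi e)^{m/2}}{3\sqrt m}.\tag{4}$$

It therefore suffices to find, for each $\gamma\ge\beta$, values of $q$ and $u$ with

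$$E(\gamma):=-\gamma\log q-2\beta\log u+\log\Theta-\tfrac12\log(2\pi e\gamma)\le0.325 .$$

For fixed $q$ and $u$, the function $E$ is convex, so on an interval we need only check the endpoints. Three choices cover $[0.049,0.35]$. The last three columns of the table are upper bounds.

| Interval for $\gamma$ | $q$ | $u$ | $\Theta$ | $E$ at left end | $E$ at right end |
|---|---|---|---|---|---|
| $[0.049,\,0.06]$ | $10^{-4}$ | $16$ | $1.05781$ | $0.3249$ | $0.3249$ |
| $[0.06,\,0.14]$ | $1/200$ | $2$ | $1.09001$ | $0.3240$ | $0.3242$ |
| $[0.14,\,0.35]$ | $1/10$ | $1/4$ | $1.31271$ | $0.2945$ | $0.3199$ |

For $\gamma\ge0.35$, take $u=1/10$ and $q=e^{-\pi h}$, where $h=1/(2\pi\gamma)$. Then $E=0.098\log10+\log(\sqrt h\,\Theta)$. By Poisson summation,

$$\sqrt h\,\Theta=\sum_{j\in\mathbb Z}e^{-2\pi^2\gamma j^2}+\sum_{j\ge1}\bigl(2u^{j^2}+u^{2j^2}\bigr)\,2\sqrt h\,e^{-\pi hj^2}.$$

The first sum is at most $1.0021$. Since $2\sqrt h\,e^{-\pi h}\le2/\sqrt{2\pi e}<0.484$, the second is at most $0.484\times0.2103<0.1018$. Hence $E\le0.098\log10+\log1.104<0.3247$. ∎

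### 3.3 The design and its variance

Take $\varepsilon=1$ and $s_0=4(1+\eta)r/\sqrt{0.902\,m}$. The experiment has three steps.

1. Draw $\Phi$ as in Section 3.1.
2. Treat the vertices within distance $(1+\eta)r$ of $\Phi(T^1)$. Assign all other vertices to control.
3. Set $W_i^a=s^m\mu^a(\Phi^{-1}D_i)$, and report
$$\hat\tau=\frac1n\sum_i\bigl(W_i^1-W_i^0\bigr)Y_i,$$
where $Y_i$ is the observed response.

*Proof of Theorem 1.1(a).* If $W_i^a\ne0$, then $D_i$ meets $\Phi(T^a)$. The closed neighborhood of $i$ then lies within distance $(1+\eta)r$ of $\Phi(T^a)$. By (2) and $s>s_0$, the two sets $\Phi(T^1)$ and $\Phi(T^0)$ are more than $2(1+\eta)r$ apart. So $i$ is exposed to $a$, and $Y_i=y_i^a$.

Put $f^a=\sum_iy_i^a\mathbf 1_{D_i}$. We have shown that

$$\sum_iW_i^aY_i=s^m\int f^a(\Phi(x))\,\mu^a(dx).$$

Moreover $\int f^a=n\bar y^a$ and $\int(f^a)^2\le n$. By Proposition 3.1, $\hat\tau$ is unbiased and

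$$\operatorname{Var}\hat\tau\le\frac{4e\,s_0^m\,M(\mu^1)}{n}.$$

Substituting Proposition 3.2, (1) and (4), we obtain

$$\operatorname{Var}\hat\tau\le144e\,m\left(\frac{1+\eta}{1-\eta}\cdot\frac{4e^{0.325}}{\sqrt{0.902\cdot2\pi e}}\right)^m\frac dn\le400\,m\,(1.411)^m\,\frac dn .$$

Since $1.411<\sqrt2$, this is at most $C\,2^{m/2}d/n$. ∎

The proof uses only the second moments of the responses. It also applies under the fractional and absolute neighborhood conditions of [1], since full exposure implies both.

## 4. Lower bounds for arbitrary designs

### 4.1 Reduction to weights

We begin by reducing nonlinear estimators to linear ones. The device is Gaussian sign rounding, familiar from Nesterov's $2/\pi$ theorem [11]. For a positive semidefinite matrix $\Sigma$, write $\|w\|_\Sigma^2=w^{\mathsf T}\Sigma w$.

**Proposition 4.1.** *Let $\Sigma$ be an $n\times n$ positive semidefinite matrix with unit diagonal. Every experiment has worst-case mean squared error at least*

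$$\frac2{\pi n^2}\,\inf\Bigl(\|w^1-\mathbf 1\|_\Sigma^2+\|w^0-\mathbf 1\|_\Sigma^2\Bigr).$$

*The infimum is over assignments and over vectors $w^a$ supported on the vertices exposed to $a$. For monotone estimators it may be restricted to nonnegative vectors.*

*Proof.* We may assume that $\Sigma$ is nonsingular. The general case follows by using $(1-\delta)\Sigma+\delta I\succeq(1-\delta)\Sigma$ and letting $\delta\to0$.

Draw $\theta^1,\theta^0$ independently from $\mathcal N(0,\Sigma)$. Set $y_i^1=\operatorname{sign}\theta_i^1$ and $y_i^0=-\operatorname{sign}\theta_i^0$, and let unexposed vertices respond with zero. Fix the seed. The estimator is then a bounded function $F$ of $\theta=(\theta^1,\theta^0)$, and it depends on $\theta_i^a$ only if $i$ is exposed to $a$.

Differentiating the Gaussian density shows that the $L^2$ projection of $F$ onto linear functions of $\theta$ has coefficient vector

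$$\nabla_h\,\mathbb EF(\theta+h)\big|_{h=0}.$$

Write this vector as $\sqrt{2/\pi}\,(w^1,w^0)/n$. It vanishes on the coordinates that $F$ ignores, and it is nonnegative if the estimator is monotone. For $\tau$ the corresponding vector is $\sqrt{2/\pi}\,(\mathbf 1,\mathbf 1)/n$.

Projection does not increase the $L^2$ norm of $F-\tau$. Averaging over the seed bounds the Bayes risk from below, and hence also the worst-case risk. ∎

### 4.2 Every experiment pays for dimension

If a ball contains no vertex exposed to treatment, then its treatment responses can shift together unnoticed. Jointly missing responses are also the source of the bounds in [6].

By Proposition 2.2, every ball of radius $\rho$ is missed by one of the two arms. This gives a bound of about $d/n$. To gain an exponential factor we must find enough missed balls of a strictly larger radius. We find them by moving points along the gradient of a function that separates the arms.

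We use the following extension theorem of Wells [12]; see also Le Gruyer [13].

**Wells's theorem.** *Let values $g(x)\in\mathbb R$ and vectors $V(x)\in\mathbb R^m$ be prescribed on a closed subset of $\mathbb R^m$. They extend to a function $g$ on $\mathbb R^m$ with $1$-Lipschitz gradient $V$ if and only if all $x,x'$ in the subset satisfy*

$$g(x')\le g(x)+\tfrac12\langle V(x)+V(x'),x'-x\rangle+\tfrac14|x-x'|^2-\tfrac14|V(x)-V(x')|^2.\tag{5}$$

In particular, the extension satisfies (5) everywhere.

**Proposition 4.2.** *Let $A^1,A^0$ be finite subsets of $[0,L]^m$ at distance at least $2$, where $L\ge100m$. Put $R=\sqrt{14}/3$. For some $a\in\{0,1\}$, the set*

$$\Omega^a=\bigl\{z:\ B(z,R)\subseteq[0,L]^m,\ \ B(z,R)\cap A^a=\emptyset\bigr\}$$

*has volume at least $\frac16\,2^{-\sqrt m}\,(8/9)^{m/2}L^m$.*

*Proof.* Prescribe $g=0$ on $A^1$, $g=1$ on $A^0$, and $g=\frac12$ outside $(-2,L+2)^m$. Prescribe $V=0$ on all three sets. Condition (5) holds, so these data extend to $\mathbb R^m$.

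*Step 1: the Hessian usually has small trace.* The Hessian $H$ of $g$ exists almost everywhere and is symmetric, with eigenvalues in $[-1,1]$. Since $g-\frac12$ has compact support, Plancherel's identity gives

$$\int(\operatorname{tr}H)^2=\int\sum_{j,l}H_{jl}^2\le m(L+4)^m\le1.05\,mL^m .$$

So $|\operatorname{tr}H|\le2\sqrt m$ outside a set of volume $0.27L^m$. The cube $[3,L-3]^m$ has volume at least $0.94L^m$. After exchanging the arms and replacing $g$ by $1-g$ if necessary, we obtain a set $X\subseteq[3,L-3]^m$ of volume at least $L^m/3$ on which

$$g\ge\tfrac12\qquad\text{and}\qquad|\operatorname{tr}H|\le2\sqrt m .$$

*Step 2: the gradient points to an empty ball.* Let $x\in X$ and $t=|V(x)|$. For $p\in A^1$, inequality (5) for the pair $(p,x)$ rearranges to

$$|x+V(x)-p|^2\ge4g(x)+2t^2\ge2+2t^2.\tag{6}$$

If $t>3$, then

$$|x-p|\ge\sqrt{2+2t^2}-t\ge\sqrt{20}-3>R,$$

and so $x\in\Omega^1$. If $t\le3$, put $z=x+V(x)/3$, which lies in $[2,L-2]^m$. By (6),

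$$|z-p|\ge\sqrt{2+2t^2}-\tfrac23t\ge R .$$

The last inequality is Cauchy–Schwarz, because $R^2+(2/3)^2=2$. So $z\in\Omega^1$.

*Step 3: the move loses little volume.* If $t>3$ on at least half of $X$, we are done. Otherwise apply the map $x\mapsto x+V(x)/3$ to the part of $X$ where $t\le3$. This map is Lipschitz and injective. For $\lambda\in[-1,1]$, concavity gives

$$\log(1+\lambda/3)\ge\tfrac12\log(8/9)+\tfrac\lambda2\log2 .$$

Summing over the eigenvalues of $H$, we see that on $X$ the Jacobian satisfies

$$\det(I+H/3)\ge(8/9)^{m/2}\,2^{-\sqrt m}.$$

The change of variables formula completes the proof. ∎

*Proof of Theorem 1.1(b).* Let $R=\sqrt{14}\,\rho/3$, and apply Proposition 4.1 with

$$\Sigma_{ij}=\frac{\operatorname{vol}\bigl(B(x_i,R)\cap B(x_j,R)\bigr)}{\omega_mR^m}.$$

Fix an assignment. By Proposition 2.2, we can apply Proposition 4.2, rescaled by $\rho$, to the two exposed sets. This gives an arm $a$ and a set of centers $\Omega^a$.

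For $z\in\Omega^a$, the ball $B(z,R)$ contains at least $\omega_m(R-\eta r)^m\ge(1-\eta)^m\omega_mR^m$ vertices, and $w^a$ vanishes on all of them. Therefore

$$\|w^a-\mathbf 1\|_\Sigma^2=\frac1{\omega_mR^m}\int\Bigl(\sum_{i:\,x_i\in B(z,R)}(w_i^a-1)\Bigr)^2dz\ \ge\ \operatorname{vol}(\Omega^a)\,(1-\eta)^{2m}\,\omega_mR^m .$$

Using (1), the worst-case error is at least

$$\frac1{3\pi}\,2^{-\sqrt m}\,(1-\eta)^{4m}\Bigl(\frac{112}{81}\Bigr)^{m/2}\frac dn .$$

Finally, $\frac12\log_2(112/81)>0.2337$ and $4\log_2(1-\eta)>-0.0006$. The margin above $0.23$ absorbs the factor $2^{-\sqrt m}$. ∎

### 4.3 Monotone estimators obey a packing bound

We use the linear programming bound of Kabatiansky and Levenshtein [14], in the following form. For a fixed angle $0<\phi<\pi/2$ and all large $m$, there are a polynomial $P$ and a number $p_0>0$ such that:

- $P(1)=1$, and $P\le0$ on $[-1,\cos\phi]$;
- $P(\langle e,e'\rangle)-p_0$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^m$;
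- with $b=(1-\sin\phi)/(2\sin\phi)$,
$$\tfrac1m\log_2(1/p_0)\le(1+b)\log_2(1+b)-b\log_2b+o(1).$$

At $\phi=63^\circ$ this gives $p_0\ge2^{-0.338m}$ for large $m$. We transfer $P$ to Euclidean space by the construction of Cohn and Zhao [15].

*Proof of Theorem 1.1(c).* Part (b) covers bounded $m$, so assume that $m$ is large. Let $R=\rho/\sin(\phi/2)<2r$, and let $e_i(z)$ be the unit vector from $z$ toward $x_i$. Define

$$\Sigma_{ij}=\frac1{\omega_mR^m}\int_{B(x_i,R)\cap B(x_j,R)}P\bigl(\langle e_i(z),e_j(z)\rangle\bigr)\,dz .$$

This matrix is positive semidefinite with unit diagonal.

Suppose that two points of $B(z,R)$ subtend an angle at most $\phi$ at $z$. Their squared distance is at most $t^2+t'^2-2tt'\cos\phi$ for some $t,t'\in[0,R]$. This expression is convex in $(t,t')$, and $\phi\ge60^\circ$, so it is at most $2R^2(1-\cos\phi)=4\rho^2$. By Proposition 2.2, it follows that $\Sigma_{ij}\le0$ whenever $i$ and $j$ are exposed to different arms.

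For nonnegative $w^1,w^0$ supported on the exposed sets, we conclude that

$$\|w^1-\mathbf 1\|_\Sigma^2+\|w^0-\mathbf 1\|_\Sigma^2=\|w^1+w^0-\mathbf 1\|_\Sigma^2+\|\mathbf 1\|_\Sigma^2-2(w^1)^{\mathsf T}\Sigma w^0\ \ge\ \|\mathbf 1\|_\Sigma^2 .$$

Let $n(z)$ count the vertices in $B(z,R)$. This function has integral $n\omega_mR^m$, and it is supported in a cube of volume $(N+2R)^m\le2n$. By the second property of $P$ and Cauchy–Schwarz,

$$\|\mathbf 1\|_\Sigma^2\ge\frac{p_0}{\omega_mR^m}\int n(z)^2\,dz\ge\tfrac12\,p_0\,n\,\omega_mR^m .$$

Since $-\log_2\sin31.5^\circ>0.9365$, Proposition 4.1 and (1) bound the error below by

$$\frac1\pi\,2^{(0.9365-0.338)m}\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^m\frac dn\ \ge\ \frac1\pi\,2^{0.598m}\,\frac dn .\qquad∎$$

## 5. Exposure to many universes

Now let there be $K$ arms, with exposure defined as before. Define the minimax error per arm by

$$\mathcal R_K(G)=\inf\ \sup\ \frac1K\sum_{a=1}^K\mathbb E\bigl(\hat y^a-\bar y^a\bigr)^2 .$$

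The infimum is over all designs and estimators, and the supremum is over responses in $[-1,1]$.

Let $\Delta_m$ be the optimal density of a packing of equal balls in $\mathbb R^m$. We use two standard facts. First, the largest $2$-separated subset of a cube of side $L$ has $(\Delta_m+o(1))L^m/\omega_m$ points as $L\to\infty$. Second, and as a consequence, $\mathbb Z^m$-periodic packings of small balls have densities arbitrarily close to $\Delta_m$.

**Theorem 5.1.** *Fix $m$ and $\delta>0$. There is a $K_0$ such that the following holds for each fixed $K\ge K_0$. Along any sequence of $m$-dimensional geometric graphs with $\eta\to0$ and $N/r\to\infty$, eventually*

$$(1-\delta)\,\frac{Kd}{\Delta_mn}\le\mathcal R_K(G)\le(1+\delta)\,\frac{Kd}{\Delta_mn}.$$

*The upper bound is attained by a random clustering, independent uniform assignment of the clusters, and an unbiased estimator with nonnegative weights.*

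*Proof.* Fix $\varepsilon>0$, small in terms of $\delta$. By (1), $d/v\to1$.

*Upper bound.* Choose a $\mathbb Z^m$-periodic packing with radius $b$, with $p$ centers per period, and with density $p\omega_mb^m\ge(1-\varepsilon)\Delta_m$. Let $\mu$ put mass $1/p$ on each center. Then $|c_k|\le1$, so $M(\mu)<\infty$.

Draw $\Phi$ with this $\varepsilon$ and with $s_0=(1+\eta)r/b$. Cluster the vertices by their nearest transformed center, and assign each center an independent uniform arm. The transformed centers are more than $2(1+\eta)r$ apart. Hence a vertex whose cell contains a center is exposed to that center's arm.

With $f^a$ as in Section 3.3, we can therefore compute

$$\hat y^a=\frac{Ks^m}{pn}\sum_{x\text{ assigned }a}f^a(x),$$

where the sum is over transformed centers. Apply Proposition 3.1 to $f^a$ for the conditional mean given $\Phi$, and to $(f^a)^2$ for the expected conditional variance. This shows that $\hat y^a$ is unbiased, with

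$$\operatorname{Var}\hat y^a\le\frac{e^\varepsilon s_0^m}{pn}\Bigl(K+\frac{pM(\mu)}\varepsilon\Bigr)\le\frac{e^\varepsilon(1+\eta)^mv}{(1-\varepsilon)\Delta_mn}\Bigl(K+\frac{pM(\mu)}\varepsilon\Bigr).$$

The quantity $pM(\mu)/\varepsilon$ depends only on $m$ and $\varepsilon$, so it is negligible for large $K$.

*Lower bound.* Divide $Q$ into equal cubical blocks with side between $\ell r$ and $2\ell r$. Choose $\ell=\ell(m,\varepsilon)$ so large that a $2\rho$-separated subset of a block has at most $(1+\varepsilon)\Delta_m/(\omega_m\rho^m)$ points per unit volume.

Independently for each arm, draw $t_a$ so that $(1+t_a)/2$ has the $\operatorname{Beta}(\alpha,\alpha)$ distribution, where $\alpha=1/\varepsilon$. Given these, draw for each block and arm an independent sign with mean $t_a$. Let $y_i^a$ be the sign for arm $a$ in the block containing $i$. Unexposed vertices respond with zero.

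Fix the seed, and let $k_a$ be the number of blocks containing a vertex exposed to $a$. Within one block, representatives of different arms are $2\rho$-separated by Proposition 2.2. Thus

$$\sum_ak_a\le\Gamma:=\frac{(1+\varepsilon)\Delta_m\,n}{\omega_m\rho^m}.$$

The experiment reveals exactly $k_a$ of the signs for arm $a$. The beta-binomial Bayes risk for estimating $t_a$ is

$$\frac{2\alpha}{2\alpha+1}\cdot\frac1{2\alpha+k_a}.$$

By convexity, its average over the arms is at least $(1-\varepsilon)/(2\alpha+\Gamma/K)$.

Also, $\mathbb E(\bar y^a-t_a)^2$ is at most the largest fraction of the vertices lying in one block, which is at most $(3\ell r)^m/n$. The triangle inequality in $L^2$ now gives

$$\sqrt{\mathcal R_K(G)}\ge\sqrt{\frac{1-\varepsilon}{2\alpha+\Gamma/K}}-\sqrt{\frac{(3\ell r)^m}{n}} .$$

Along the sequence $\Gamma\to\infty$, so the first term is asymptotic to $\sqrt{(1-\varepsilon)K/\Gamma}$. The second is $O_{m,\varepsilon}(\Gamma^{-1/2})$, which is negligible in comparison for large $K$. ∎

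In the plane $\Delta_2=\pi/\sqrt{12}$, so the exact constant is that of the hexagonal packing. In high dimension the formula cannot extend down to $K=2$. Indeed $1/\Delta_m\ge2^{(0.599-o(1))m}$ by [14], while the design of Section 3 estimates each of the two means with variance $O(2^{m/2}d/n)$.

## 6. Conclusion

On the geometric graphs studied here, the minimax error of an A/B test, in units of $d/n$, lies between constant multiples of $\kappa^{0.23}$ and $\kappa^{1/2}$. Sphere-packing bounds limit monotone estimators, and the packing density determines the error with many arms. With two arms and signed weights, an experiment can go exponentially beyond those limits.

We have not determined the exact exponent for two arms, and we do not expect either bound to be sharp. The constant in Theorem 1.1(a) is large, so the proved advantage appears only in high dimension. It is open whether related designs help in the plane. Our design also uses the embedding, whereas the clustering of [1] needs only the graph. A natural next question is which graph-theoretic property allows two universes to interlock.
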